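# Universal Tests of Independence for Exchangeable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter showed that duplicate counts can reveal that shuffled data are not iid. He left open whether one feasible test can replace all others, and what can be done with near-duplicates. We call a valid test *$r$-universal* if it rejects every data set that any valid test rejects with a margin of $r$ edited items, and we determine how small $r$ can be. For exact duplicates among $n$ items the answer is $\Theta(n^{2/3})$, attained by a linear program. For an arbitrary notion of near-duplicate we prove a dichotomy: universal tests with sublinear margin exist for sparse data if and only if bounded-degree similarity graphs break into pieces of logarithmic size after deleting $o(n)$ vertices. The optimal margin is $\Theta(n/(\ln n)^{1/d})$ in $\mathbb R^d$, $d\ge2$, and $\Theta(n)$ in Hilbert space. The main step shows that if the similarity graph of a sparse iid sample does not break up in this way, then no iid source can reproduce it even approximately.

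## 1 Introduction

We are given $n$ shuffled data items and want to test whether they are iid from some unknown distribution. Hutter [Hut22] found that this is possible without any structure on the sample space, because the numbers $M_k$ of values seen exactly $k$ times must vary smoothly with $k$. He built six kinds of tests on this observation, none of which dominates the others. He also explained why no test can be best. Valid tests can look for arbitrary coincidences, such as a prime count, and nobody can test for all of them at once. His universal tests are incomputable, their feasible approximations were weak, and near-duplicates were left as an open direction.

A prime count is destroyed by changing one item, whereas systematic duplication survives many changes. We therefore ask for one valid test that makes *every rejection that survives $r$ edits*. The smallest $r=r_n$ for which such a test exists is also the minimax separation between iid and exchangeable distributions in edit distance (Proposition 3). Our results are as follows.

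| Two items are similar if | Optimal margin $r_n$ | Sample size for $r_n\le\varepsilon n$ | Theorem |
|---|---|---|---|
| they are equal | $\Theta(n^{2/3})$ | $\Theta(\varepsilon^{-3})$ | 7 |
| distance $\le1$ in $\mathbb R^d$, $d\ge2$ | $\Theta(n/(\ln n)^{1/d})$ | $\exp\Theta(\varepsilon^{-d})$ | 16 |
| distance $\le1$ in Hilbert space | $\Theta(n)$ | none for small $\varepsilon$ | 13 |
| an arbitrary relation holds | $o(n)$ iff the space is fragmentable | | 13 |

The first row covers all data sets. The others concern data with a bounded average number of near-duplicates per item, and the lower bounds need this bound to be a sufficiently large constant. All our tests are valid at finite $n$ for all iid distributions. All lower bounds hold for all tests, invariant or not.

**Contents.** Section 2 gives examples. Section 3 defines margins and universal tests and relates them to power. Section 4 treats exact duplicates and shows that Hutter's linear tests are complete. Section 5 proves the dichotomy for near-duplicates, and Section 6 finds the Euclidean rate. Section 7 concludes. Appendix A contains two counting lemmas, and Appendix B lists the notation.

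**Related work.** Linear programming duality on the counts $M_k$ was used for estimation by Valiant and Valiant [VV11]. The accuracy $n^{-1/3}$ is a known threshold in estimating a distribution up to relabeling [HJW18, HS21, Han21]. These works assume independence and do not test it.

Bollobás and Riordan [BR11, Thms. 2.4 and 2.5] proved that two independent supercritical random graphs, such as $G(n,c/n)$ with $c>1$, are at linear edit distance. We need such a statement for arbitrary similarity relations, with the second source chosen after seeing the first sample. We obtain it from a new bound on inducibility, which builds on the sequential counting of Pippenger and Golumbic [PG75]. Ueltzen [Uel24] characterizes the graphs whose inducibility stays bounded away from zero, whereas we need exponential decay.

Fragmentability is a logarithmic-scale version of hyperfiniteness [Ele07]. Hyperfiniteness is also central to testing properties of a given graph with few queries [NS13, FPS19]. That is a different problem: here the whole graph is visible, and the question is how it was generated.

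## 2 Examples & Potential Applications

This section illustrates the margin of a rejection.

**Coin flips.** Fix any number of heads between $n/4$ and $3n/4$. It has probability $O(n^{-1/2})$ under every coin. So a typical sequence of fair flips is rejected by some valid test, and the union of all valid tests is not valid. These rejections have margin $O(\sqrt n)$.

**Data duplication.** Suppose every value occurs exactly twice, so that $M_2=n/2$. Under independence $\mathbb E[M_2]\le n/(2e)+O(1)$, and one edit changes $M_2$ by at most 2. For large $n$ this rejection has margin above $0.15n$. A universal test must find it, and every other signal of comparable strength, without being told what to look for.

**Near-duplicates.** In machine learning, two items are often called near-duplicates if their embeddings are close. This relation is not transitive, so the counts $M_k$ give way to a graph. We will see that a universal test exists for every embedding as long as this graph has small components, up to a few vertices. Robustly connected parts are the obstruction.

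## 3 Problem Formalization and Preliminaries

We define patterns, margins and universal tests. We then show that the largest possible margin is essentially a distance to independence, and explain what universality means for power.

**Notation.** Write $\{1:n\}:=\{1,\dots,n\}$ and $x:=x_{1:n}$. A *similarity space* is a measurable space $\mathcal X$ with a measurable, reflexive and symmetric relation $\sim$. Put $B(y):=\{z:z\sim y\}$. A *source* is a distribution $P$ on $\mathcal X$, and $X=X_{1:n}$ has law $P^n$ unless stated otherwise. The level $\alpha\in(0,\frac12]$ is fixed, and asymptotic constants may depend on it.

**Patterns.** The *pattern* $G(x)$ is the graph on $\{1:n\}$ in which $s\ne t$ are adjacent iff $x_s\sim x_t$. Induced subgraphs of patterns are again patterns.

The *edit distance* $D(G,H)$ of two $n$-vertex graphs is $n$ minus the number of vertices of a largest common induced subgraph. It is a metric on isomorphism classes. We write $D(x,H)$ and $D(x,y)$ for distances involving patterns. Changing one item changes $D(x,H)$ by at most 1.

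We use McDiarmid's inequality [McD89] in the following form. If a function of $n$ independent variables changes by at most 1 when one variable changes, then each one-sided deviation from its mean by $t$ or more has probability at most $e^{-2t^2/n}$.

**Universal tests.** A test is a reject region $\mathcal R\subseteq\mathcal X^n$. It is *valid* if $P^n[\mathcal R]\le\alpha$ for every source. Below, $\mathcal D\subseteq\mathcal X^n$ is a class of data sets defined by a property of the pattern.

**Definition 1 (Margins and universal tests).** A test rejects $x$ *with margin $r$* if it rejects every $y$ with $D(x,y)\le r$. We call $x$ *$r$-refutable* if some valid test does so. A valid test is *$r$-universal on $\mathcal D$* if it rejects every $r$-refutable $x\in\mathcal D$. The smallest $r$ for which such a test exists is $r_n(\mathcal D)$.

Let $\mathcal D_\lambda$ be the class of data sets whose pattern has average degree at most $\lambda$. Define
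$$p_r(x):=\sup_P P^n[D(X,x)\le r],\qquad \rho(x):=\inf_P\mathbb E_P[D(X,x)].$$
Then $x$ is $r$-refutable iff $p_r(x)\le\alpha$. The quantity $\rho(x)$ measures how well the best source reproduces the pattern of $x$.

**Lemma 2 (The largest margin is $\rho\pm O(\sqrt n)$).** For $t>0$,
$$p_{\rho(x)-t}(x)\le e^{-2t^2/n},\qquad p_{\rho(x)+t}(x)\ge1-e^{-2t^2/n}.$$
In particular, every $r$-refutable $x$ has $\rho(x)>r-\sqrt n$.

**Proof.** Apply McDiarmid's inequality to $D(X,x)$, for every source in the first bound and for sources approaching the infimum in the second. The last claim follows from $1-e^{-2}>\alpha$. ∎

**The power of tests.** Let $Q$ be exchangeable. Define $\mathrm{cl}_r(Q)$ as the supremum of $\Pr[D(X,Y)\le r]$ over all couplings in which $X$ has law $Q$ and the law of $Y$ is a finite mixture of iid laws. Thus $\mathrm{cl}_r(Q)$ is small when $r$ edits can rarely make the data look iid. Mixtures must be allowed here, since valid tests reject them with probability at most $\alpha$.

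**Proposition 3 (Universality and minimax power).**

(i) A test that is $r$-universal on $\mathcal D$ accepts under $Q$ with probability at most $Q[X\notin\mathcal D]+\mathrm{cl}_r(Q)/\alpha$.

(ii) Suppose that for some source and some $\eta\le\alpha$,
$$P^n[X\in\mathcal D\text{ and }p_r(X)\le\eta]\ \ge\ 2/3.\tag{1}$$
Then $r_n(\mathcal D)>r$. Moreover, every valid test has power at most $3\alpha/2$ against some exchangeable $Q$ on $\mathcal D$ with $\mathrm{cl}_r(Q)\le\eta$.

**Proof.** (i) Every accepted $x\in\mathcal D$ has $p_r(x)>\alpha$. Attach to each pattern with $p_r>\alpha$ a source witnessing this inequality, and to every other pattern an arbitrary source. Draw $X$ from $Q$, then draw $Y$ iid from the source attached to $G(X)$. This coupling gives $\mathrm{cl}_r(Q)\ge\alpha\,Q[X\in\mathcal D\text{ is accepted}]$.

(ii) An $r$-universal test would reject on the event in (1), contradicting validity. Now let $Q_x$ be the law of a uniform shuffle of $x$. Then $\mathrm{cl}_r(Q_x)=p_r(x)$ and $\int Q_x[\mathcal R]\,dP^n(x)=P^n[\mathcal R]\le\alpha$. So some $x$ in the event has $Q_x[\mathcal R]\le3\alpha/2$. ∎

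Each of our lower bounds establishes (1) with $\eta\to0$.

## 4 Universal Tests for Exact Duplicates

In this section $\mathcal X=\mathbb N$ and $\sim$ is equality. Hutter [Hut22, Sec. 4] explains why this covers all infinite unstructured spaces. We maximize over all linear tests, bound the price of doing so, and show that the maximum approximates $\rho$.

Let $m_k$ be the number of values occurring exactly $k$ times in $x$, and let $F_k(x):=\sum_{j\ge k}m_j$ for $k\in\{1:n\}$. Patterns are disjoint unions of cliques. A largest common induced subgraph pairs the cliques in order of size, and has $\sum_k\min\{F_k(x),F_k(y)\}$ vertices. Hence
$$D(x,y)=\tfrac12\|F(x)-F(y)\|_1.$$

**Linear tests.** For coefficients $c_k$ with $c_0=0$, put $f_c(\theta):=\sum_kc_k\binom nk\theta^k(1-\theta)^{n-k}$. Hutter's linear tests rest on the bound $\mathbb E[\sum_kc_kM_k]\le\sup_\theta f_c(\theta)/\theta$. Our statistic is its largest violation:
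$$T(x):=\max\Big\{\sum_kc_km_k-\sup_{0<\theta\le1}\frac{f_c(\theta)}{\theta}\ :\ c_0=0,\ |c_k-c_{k-1}|\le\tfrac12\Big\}.\tag{2}$$

Let $q_k(\theta):=\Pr[\mathrm{Bin}(n,\theta)\ge k]$, and let $\mathcal K\subset\mathbb R^n$ be the convex hull of the vectors $q(\theta)/\theta$. With $\beta_k:=c_k-c_{k-1}$ we have $\sum_kc_km_k=\langle\beta,F(x)\rangle$ and $f_c(\theta)=\langle\beta,q(\theta)\rangle$. The minimax theorem gives
$$T(x)=\tfrac12\inf_{\mu\in\mathcal K}\|F(x)-\mu\|_1.\tag{3}$$
In particular $|T(x)-T(y)|\le D(x,y)$.

We have $q(\theta)/\theta=\int_0^1q'(s\theta)\,ds$ and $q_k'(\theta)=n\Pr[\mathrm{Bin}(n-1,\theta)=k-1]$. So $q(\theta)/\theta$ is $n^2$-Lipschitz in the $\ell_1$ norm. Restricting $\theta$ to multiples of $n^{-2}$ therefore turns (3) into a linear program of polynomial size, which computes $T$ to within $\frac12$.

For a source with probabilities $\theta_i$, the mean $\mathbb E[F(X)]=\sum_iq(\theta_i)$ lies in the closure of $\mathcal K$. Therefore
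$$T(x)\ \le\ \tfrac12\|F(x)-\mathbb E[F(X)]\|_1\ \le\ \mathbb E[D(x,X)].\tag{4}$$

**Lemma 4 (Fluctuations under independence).** For every source, $\frac12\mathbb E\|F(X)-\mathbb E[F(X)]\|_1\le2n^{2/3}$.

**Proof.** Let $N_i$ be the count of value $i$, and put $v_k:=\sum_iq_k(\theta_i)(1-q_k(\theta_i))$. The variable $F_k(X)$ is the sum of the indicators of $N_i\ge k$. These are pairwise negatively correlated, because the law of $N_j$ given $N_i$ decreases stochastically in $N_i$. The variance bound and the triangle inequality give
$$\mathbb E|F_k-\mathbb EF_k|\le\min\{\sqrt{v_k},\,2v_k\}.$$
If $N,N'$ are independent $\mathrm{Bin}(n,\theta)$ variables, then $2q_k(1-q_k)=\Pr[\min(N,N')<k\le\max(N,N')]$. By Cauchy–Schwarz,
$$\sum_k\sqrt k\,q_k(\theta)(1-q_k(\theta))\le\tfrac12\mathbb E\big[|N-N'|\sqrt{N+N'}\big]\le n\theta.$$
Hence $\sum_k\sqrt k\,v_k\le n$. With $K:=n^{2/3}$, another application of Cauchy–Schwarz gives
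$$\sum_{k\le K}\sqrt{v_k}+\sum_{k>K}2v_k\ \le\ \sqrt{2\sqrt K\,n}+\frac{2n}{\sqrt K}\ \le\ 4n^{2/3}.\qquad∎$$

**Completeness.** A point of $\mathcal K$ describes a source with a fractional number of values of each probability. We round it to a real source. Rounding can move the point far, but the next proof shows that it cannot move it much further from the data.

**Lemma 5 (Linear tests are complete).** For every $x$, we have $T(x)\le\rho(x)\le T(x)+6n^{2/3}$.

**Proof.** The first inequality follows from (4). For the second, write $\mu\in\mathcal K$ as $\sum_jw_jq(\theta_j)/\theta_j$ with $\sum_jw_j=1$. Let $\theta(u)$, $u>0$, be the nonincreasing step function that equals $\theta_j$ on an interval of length $w_j/\theta_j$ and is zero after these intervals. Then $\int\theta=1$ and $\mu=\int q(\theta(u))\,du$.

Let $\bar\theta$ be obtained by averaging $\theta$ over each interval $(i-1,i]$. Its values are the probabilities of a source $P$. Let $Z(u)$ and $\bar Z(u)$ be monotonically coupled binomials with $n$ trials and parameters $\theta(u)$ and $\bar\theta(u)$. We view them as functions on the product of $(0,\infty)$ and the probability space $[0,1]$.

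A star denotes nonincreasing rearrangement onto $(0,\infty)$. It does not increase $L^1$ or $L^2$ distances [LL01, Thm. 3.5]. Let $a(u)$ be the $\lceil u\rceil$-th largest count in $x$. Comparing level sets gives
$$\|a-Z^*\|_1=\|F(x)-\mu\|_1,\qquad\|a-\bar Z^*\|_1=\|F(x)-\mathbb E_P[F(X)]\|_1.$$

Put $J:=\lceil n^{1/3}\rceil$ and $\zeta:=\sqrt{Jn}$. Since $\|Z-n\theta\|_2^2\le n$, the $L^1$ norm of $Z-n\theta$ over $u\le J$ is at most $\zeta$. The same holds for $\bar Z-n\bar\theta$. The $L^1$ norm of $Z-\bar Z$ over $u>J$ is
$$n\int_J^\infty|\theta-\bar\theta|\ \le\ n\theta(J)\ \le\ n/J.$$

Let $Y$ equal $n\theta$ on $(0,J]$, followed by the nonincreasing rearrangement of $Z$ restricted to $u>J$. Let $\bar Y$ equal $n\bar\theta$ on $(0,J]$ and $Y$ elsewhere. The preceding bounds give
$$\|Y^*-Z^*\|_1\le\zeta,\qquad\|\bar Y^*-\bar Z^*\|_1\le\zeta+n/J,\qquad\|Y^*-n\theta\|_2\le\sqrt n.$$
Both pieces of $Y$ are nonincreasing. Hence, almost everywhere, $Y^*\ge Y$ on $(0,J]$ and $Y^*\le Y$ beyond $J$. The two integrals agree, so
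$$\|Y^*-Y\|_1=2\int_0^J(Y^*-n\theta)\le2\zeta.$$
The function $a$ is nonincreasing and constant on unit intervals. Rearrangement and Jensen's inequality thus give
$$\|a-\bar Y^*\|_1\le\|a-\bar Y\|_1\le\|a-Y\|_1\le\|a-Z^*\|_1+3\zeta.$$
Altogether $\|F(x)-\mathbb E_P[F(X)]\|_1\le\|F(x)-\mu\|_1+4\zeta+n/J$, and $4\zeta+n/J\le8n^{2/3}$. Divide by 2, add the bound of Lemma 4, and take the infimum over $\mu$. ∎

**Lower bound.** A linear test can be fitted to the accidental positions of the counts in an iid sample.

**Lemma 6 (Coincidences with margin $n^{2/3}$).** There is $c>0$ such that, for every large $n$, some source has $T(X)\ge cn^{2/3}$ with probability at least $2/3$.

**Proof.** Let $J:=\lfloor n^{1/3}/12\rfloor$ and $\sigma^2:=n/J$. Take $\theta_j\propto J+j$ for $j\in\{1:J\}$. The counts have means $(J+j)g$, where $n/(2J^2)\le g\le n/J^2$. So their variances are at most $2\sigma^2$, and $g\ge20\sigma$.

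By Chebyshev's inequality, each count is within $g/4$ of its mean with probability at least $0.92$. By Markov's inequality, this holds for at least $J/2$ counts with probability at least $2/3$. Call these counts $k_1<k_2<\cdots$. They lie in $[\sigma^2/2,3\sigma^2]$ and have gaps at least $10\sigma$.

Put $w:=\lfloor\sigma/60\rfloor$ and $c_k:=\frac12\sum_i(w-|k-k_i|)_+$. For large $n$ these coefficients are feasible in (2), and $\sum_kc_km_k\ge Jw/4$.

Fix $\theta$ and let $b(k):=\Pr[\mathrm{Bin}(n-1,\theta)=k-1]$. Then $f_c(\theta)/\theta=\sum_k(nc_k/k)\,b(k)$. Wherever $c_k\ne0$ we have $\sigma^2/3\le k\le4\sigma^2$. There $nc_k/k\le\frac32Jw$, and Stirling's formula gives
$$b(k)\le\sqrt{\frac{n-1}{2\pi(k-1)(n-k)}}\le\frac1\sigma.$$
Fix an integer shift $|h|<w$. Since $b$ is unimodal, each value $b(k_i+h)$, with at most two exceptions, is at most the average of $b$ over the adjacent gap on the side of the mode. These gaps are disjoint, so $\sum_ib(k_i+h)\le2/\sigma+1/(10\sigma)$. Summing over $h$,
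$$f_c(\theta)/\theta\ \le\ \tfrac32Jw\cdot2w\cdot2.1/\sigma\ \le\ Jw/8.$$
Thus $T(X)\ge Jw/8=\Theta(n^{2/3})$. ∎

**Theorem 7 (Universal test for exact duplicates).** Let $t_\alpha:=\sqrt{\frac n2\ln\frac1\alpha}$. For every $n$, the test that rejects when
$$T(x)>2n^{2/3}+t_\alpha$$
is valid and $(9n^{2/3}+t_\alpha)$-universal on $\mathbb N^n$. This order is optimal: $r_n(\mathbb N^n)=\Theta(n^{2/3})$.

**Proof.** By (4) and Lemma 4, $\mathbb E[T(X)]\le2n^{2/3}$. McDiarmid's inequality gives validity.

If $x$ is $(9n^{2/3}+t_\alpha)$-refutable, then $\rho(x)>8n^{2/3}+t_\alpha$ by Lemma 2. So $x$ is rejected by Lemma 5.

Finally, Lemmas 2, 5 and 6 give (1) with $r=cn^{2/3}/2$ and $\eta=\exp(-c^2n^{1/3}/2)$. ∎

**Measuring contamination.** Suppose $x$ comes from an iid sample by changing some items arbitrarily. Since $T$ is 1-Lipschitz, $T(x)-2n^{2/3}-t_\alpha$ is a lower confidence bound, at level $1-\alpha$, for the number of changed items.

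## 5 Universal Tests for Near-Duplicates

We now allow any similarity space. We first give a test for data whose pattern breaks into small pieces. We then show that other sparse patterns cannot be reproduced by any source. Together these results decide for which spaces universal tests exist.

**Definition 8 (Fragmentable graphs and spaces).** An $n$-vertex graph is *$(\varepsilon,k)$-fragmentable* if deleting at most $\varepsilon n$ vertices leaves components with at most $k$ vertices. A similarity space is *fragmentable* if for all $\Delta$ and $\varepsilon>0$ there is $n_0$ such that every pattern with $n\ge n_0$ vertices and maximum degree at most $\Delta$ is $(\varepsilon,\ln n)$-fragmentable.

For spaces, replacing $\ln n$ by $\ln^2n$ or by $\sqrt{\ln n}$ gives the same notion. Indeed, assume the version with $\ln^2n$. Apply it to a pattern, and then again to every resulting component with at least $n_0$ vertices. This deletes at most $2\varepsilon n$ vertices. The remaining components have at most $\max\{n_0,\ln^2(\ln^2n)\}\le\sqrt{\ln n}$ vertices for large $n$.

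**The test.** We reject when $\rho(x)$ is large. This is valid whenever few component types are needed.

**Proposition 9 (Few component types suffice).** Fix a list of at most $\sqrt n$ graphs. Suppose that from every pattern in $\mathcal D$ one can delete at most $s$ vertices so that all remaining components are on the list. Then $r_n(\mathcal D)\le2s+O(n^{3/4}\sqrt{\ln n})$.

**Proof.** Replace the deleted vertices by isolated ones. This puts every pattern in $\mathcal D$ within distance $s$ of one of $M\le(n+1)^{\sqrt n}$ graphs $H_1,\dots,H_M$. Put $t:=\sqrt{\frac n2\ln\frac M\alpha}$, and reject $x$ iff $x\in\mathcal D$ and $\rho(x)>2s+t$.

Fix a source and let $\mu_j:=\mathbb E[D(X,H_j)]$. If $D(x,H_j)\le s$, then $\rho(x)\le s+\mu_j$. So rejection implies $D(X,H_j)\le s$ for some $j$ with $\mu_j>s+t$. By McDiarmid's inequality each such event has probability at most $\alpha/M$. The test is therefore valid, and by Lemma 2 it is $(2s+t+\sqrt n)$-universal on $\mathcal D$. ∎

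**The idea behind the converse.** For an $n$-vertex graph $H$, let
$$\operatorname{ind}(H):=\sup P^n[G(X)\cong H],$$
where the supremum is over all similarity spaces and all sources. This is the inducibility of $H$ [PG75].

Suppose we know which item plays the role of a vertex $z$ of $H$, and we explore the sample outward from it. Given the past, the size of the next sphere is roughly Poisson. Whatever its mean, it equals a prescribed number $b$ with probability $O(b^{-1/2})$. This is the estimate behind Hutter's $M_k$ tests. If $H$ expands, then $R$ spheres give a factor $e^{-\Omega(R^2)}$.

Guessing the item for $z$ costs a factor $n$, which is too much. We therefore join many such landmarks by paths of length $O(R)$. Walking to the next landmark costs only a factor $e^{O(R)}$.

Below, $S^+$ denotes the vertex set $S$ together with its neighbors, and $\mathrm{Ball}(z,i)$ is the ball of radius $i$ in $H$.

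**Lemma 10 (Landmarks).** Let $H$ have $n$ vertices and maximum degree at most $\Delta\ge1$. Let $S$ induce a subgraph with $\kappa$ components, and let the vertices of $Z\subseteq S$ have pairwise distances greater than $2R$. Let $b_{z,i}$ be the number of vertices outside $S^+$ at distance exactly $i$ from $z$. Then
$$\operatorname{ind}(H)\ \le\ e\sqrt n\;n^\kappa\,\Delta^{|S|}\prod_{z\in Z}\prod_{i=2}^R(1+b_{z,i})^{-1/2}.$$

**Proof.** List $S$ as $s_1,\dots,s_m$. Start with one root from each component, and make every later vertex adjacent to an earlier one. Define *probes* $U_1,\dots,U_{J-1}$ as follows. First come the singletons $\{s_1\},\dots,\{s_m\}$. Then, for each $z\in Z$ in turn, come $\mathrm{Ball}(z,1),\dots,\mathrm{Ball}(z,R-1)$.

Let $V_0$ be the set of roots, let $V_j:=U_j^+\setminus(V_0\cup\dots\cup V_{j-1})$ for $1\le j<J$, and let $V_J$ contain all remaining vertices. Put $b_j:=|V_j|$. By construction:

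- $U_j\subseteq V_0\cup\dots\cup V_{j-1}$;
- $b_j\le\Delta$ for $1\le j\le m$, and these blocks contain all non-roots of $S$;
- the probe $\mathrm{Ball}(z,i-1)$ produces a block of size $b_{z,i}$, because the balls of radius $R$ around $Z$ are disjoint.

The *sketch* of a bijection $\varphi:V(H)\to\{1:n\}$ consists of $\varphi|_S$ and the sets $I_j:=\varphi(V_j)$. There are at most $\Delta^{m}\,n!/\prod_{j\ge1}b_j!$ sketches.

Fix a sketch. For $j\le m$ put $\hat U_j:=\{\varphi(s_j)\}$. If $U_j=\mathrm{Ball}(z,i)$ with $j>m$, let $\hat U_j$ be the ball of radius $i$ around $\varphi(z)$ in the subgraph of $G(X)$ induced on $I_0\cup\dots\cup I_{j-1}$. Define
$$A_j:=\Big(\bigcup_{t\in\hat U_j}B(X_t)\Big)\setminus(A_1\cup\dots\cup A_{j-1})\qquad(1\le j<J),$$
and let $A_J$ be the rest of $\mathcal X$. These sets are disjoint, and $A_j$ depends only on the sketch and on the items in earlier blocks.

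Suppose an isomorphism $\varphi:H\to G(X)$ has this sketch. By the first property above, $\hat U_j=\varphi(U_j)$. A vertex of $V_j$ is neither in nor adjacent to an earlier probe, and for $j<J$ it is adjacent to $U_j$. Hence $X_t\in A_j$ for all $j\ge1$ and $t\in I_j$.

Since $\sum_{j\ge1}b_j=n-\kappa$, Lemma 17 with $\tau=n$ and a union bound over sketches give
$$P^n[G(X)\cong H]\ \le\ \Delta^m\,n^\kappa\,\frac{n!\,e^n}{n^n}\prod_{j\ge1}\frac{b_j^{b_j}e^{-b_j}}{b_j!}.$$
The Stirling bounds (5) of Appendix A finish the proof. ∎

**Proposition 11 (Exponentially small inducibility).** For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $\Delta\ge3$ and $K:=\exp(C\ln^2\Delta)$. If $H$ has $n\ge3$ vertices and maximum degree at most $\Delta$, and is not $(\varepsilon,K\ln n)$-fragmentable, then
$$\operatorname{ind}(H)\le e\sqrt n\,\exp\Big(-\frac{\varepsilon n}{2K}\Big).$$

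**Proof.** Put $h:=\varepsilon/2$ and $R:=2\lceil C'\ln\Delta\rceil$. Choose $C'=C'(\varepsilon)$ so large that, for all $\Delta\ge3$,
$$h(1+h)^{R/2}\ \ge\ \Delta^{48}+2(\Delta+1)(4R+1).$$
Choose $C$ so that $K\ge\Delta^{2R+1}$. Then balls of radius $2R$ have at most $K$ vertices. Put $k:=K\ln n\ge K$.

*An expanding core.* As long as the current graph has a nonempty set $A$ with $|A|\le k$ and at most $h|A|$ outside neighbors, remove $A$ and these neighbors. Let $H^*$ be what remains. The removed neighbors number at most $hn$. Deleting them and $H^*$ from $H$ leaves components of size at most $k$. Hence $|H^*|>\varepsilon n/2$.

In $H^*$, every nonempty set $A$ of at most $k$ vertices has more than $h|A|$ outside neighbors. So all components of $H^*$ have more than $k$ vertices. For $z\in H^*$ and $1\le i\le R$, apply this expansion to $A=\mathrm{Ball}(z,i-1)\cap H^*$. By induction, at least $h(1+h)^{i-1}$ vertices are at distance exactly $i$ from $z$ in $H$.

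*Landmarks.* Let $Z\subseteq H^*$ be a maximal set with pairwise distances in $H$ greater than $2R$. Assign to each vertex of $H^*$ a landmark in $Z$ within distance $2R$. Each landmark is assigned to itself and to at most $K$ vertices in total, so $|Z|\ge\varepsilon n/(2K)$.

Call two landmarks *linked* if their distance is at most $4R+1$. Adjacent vertices of $H^*$ receive equal or linked landmarks. Each component of $H^*$ uses at least $k/K=\ln n$ landmarks. So every component of the link graph has at least $\ln n$ members.

Take a spanning forest of the link graph and replace its edges by shortest paths in $H$. This gives a set $S\supseteq Z$ with $|S|\le(4R+1)|Z|$, which induces $\kappa\le|Z|/\ln n$ components.

*Counting.* We have $|S^+|\le(\Delta+1)(4R+1)|Z|$. So at least half of the disjoint balls $\mathrm{Ball}(z,R)$ contain at most $2(\Delta+1)(4R+1)$ vertices of $S^+$. For these $z$ and $R/2<i\le R$ we get $b_{z,i}\ge\Delta^{48}$. Lemma 10 now gives
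$$\operatorname{ind}(H)\ \le\ e\sqrt n\,\big(e\,\Delta^{4R+1}\Delta^{-6R}\big)^{|Z|}\ \le\ e\sqrt n\,e^{-|Z|}.\qquad∎$$

An iid sample does not have bounded degrees. However, $K$ grows much more slowly than $e^\Delta$, so we can afford to discard the vertices of high degree. Call a source *$\lambda$-sparse* if $nP[B(y)]\le\lambda$ for $P$-almost all $y$.

**Theorem 12 (Samples fragment or cannot be reproduced).** For all $\lambda>0$ and $\varepsilon\in(0,1)$ there are $\delta>0$, $K$ and $n_0$ with the following property. Let $n\ge n_0$, and let $X$ be sampled from a $\lambda$-sparse source on any similarity space. Then with probability at least $1-\varepsilon$,
$$G(X)\text{ is }(\varepsilon,K\ln n)\text{-fragmentable}\qquad\text{or}\qquad p_{\delta n}(X)\le e^{-\delta n}.$$

**Proof.** Let $\Delta$ be large and $\delta:=e^{-\Delta/2}\le\varepsilon/4$. Take $K$ from Proposition 11 for $\varepsilon/2$ and $\Delta$.

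Given $X_t$, the degree of $t$ is binomial with mean at most $\lambda$, so $\mathbb E[e^{\deg t}]\le e^{2\lambda}$. By Markov's inequality, at most $\delta n$ vertices have degree above $\Delta$, except with probability $e^{2\lambda-\Delta/2}\le\varepsilon$. Fix such a pattern $H=G(x)$ that is not $(\varepsilon,K\ln n)$-fragmentable, and put $r:=2\lfloor\delta n\rfloor$.

Let $X'$ be a sample from any source. If $D(X',H)\le\delta n$, then some $n-r$ items of $X'$ have a pattern isomorphic to an induced subgraph of $H$ that avoids the vertices of high degree. No such subgraph is $(\varepsilon/2,K\ln(n-r))$-fragmentable, since $r\le\varepsilon n/2$. A union bound over both vertex sets and Proposition 11 give
$$p_{\delta n}(x)\ \le\ \binom nr^2e\sqrt n\,e^{-\varepsilon n/(8K)}\ \le\ e\sqrt n\,\exp\Big(4\delta n\ln\frac e{2\delta}-\frac{\varepsilon n}{8K}\Big).$$
As $\Delta\to\infty$ we have $K\delta\ln(1/\delta)\to0$. So for a large fixed $\Delta$ and all large $n$, the right side is at most $e^{-\delta n}$. ∎

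**Theorem 13 (When universal tests exist).**

(a) In every similarity space, the class $\mathcal D$ of data with an $(\varepsilon,\sqrt{\ln n})$-fragmentable pattern has $r_n(\mathcal D)\le2\varepsilon n+O(n^{3/4}\sqrt{\ln n})$.

(b) A similarity space has $r_n(\mathcal D_\lambda)=o(n)$ for every $\lambda$ **if and only if** it is fragmentable.

(c) In infinite-dimensional Hilbert space, with $y\sim z$ iff $\|y-z\|\le1$, we have $r_n(\mathcal D_\lambda)=\Theta(n)$ for every sufficiently large $\lambda$.

**Proof.** (a) With $k:=\sqrt{\ln n}$ and $n$ large, there are at most $k2^{k^2/2}\le\sqrt n$ graphs on at most $k$ vertices. Apply Proposition 9.

(b) Suppose the space is fragmentable. A pattern in $\mathcal D_\lambda$ has at most $\varepsilon n$ vertices of degree above $\lambda/\varepsilon$. Deleting these first shows that the pattern is $(2\varepsilon,\sqrt{\ln n})$-fragmentable for large $n$. Since $\varepsilon$ is arbitrary, (a) gives $r_n(\mathcal D_\lambda)=o(n)$.

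Now suppose the space is not fragmentable. Then there are $\Delta$ and $\varepsilon\in(0,1)$ such that, for arbitrarily large $m$, some pattern $G(y_{1:m})$ has maximum degree at most $\Delta$ and is not $(\varepsilon,\ln^2m)$-fragmentable. Fix an integer $L\ge\ln(20/\varepsilon)$ and take any $n\in[Lm,2Lm]$. Let the source output $y_j$ for a uniform index $j$. It is $\lambda_0$-sparse with $\lambda_0:=2L(\Delta+1)$. Each of the following events has probability at least $0.9$:

- at most $\varepsilon m/2$ indices are never drawn;
- $X\in\mathcal D_{10\lambda_0}$;
- the conclusion of Theorem 12 holds with parameters $\lambda_0$ and $\varepsilon/(4L)$.

On the first event, $G(X)$ is not $(\varepsilon/(4L),\ln^2m)$-fragmentable. Otherwise, also deleting the undrawn indices would fragment $G(y_{1:m})$. For large $m$ we have $\ln^2m\ge K\ln n$, so the third event forces $p_{\delta n}(X)\le e^{-\delta n}$. Thus (1) holds, and $r_n(\mathcal D_{10\lambda_0})>\delta n$ for infinitely many $n$.

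(c) Every finite graph is a pattern. If it has $m\ge2$ vertices and adjacency matrix $A$, take vectors with Gram matrix $I+A/m$ and rescale them so that edges have length 1. Bounded-degree expanders exist for all large $m$ [HLW06], and for a small fixed $\varepsilon$ they are not $(\varepsilon,\ln^2m)$-fragmentable. So the argument in (b) applies to all large $n$. ∎

Part (c) does not say that a given kind of contamination is undetectable in Hilbert space. It says that even rejections with linear margin are too numerous to be combined into one valid test.

## 6 Near-Duplicates in $\mathbb R^d$

Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $y\sim z$ iff $\|y-z\|_2\le1$. We show that the logarithmic scale of Definition 8 determines the optimal margin. In this section $C$ denotes constants depending only on $d$.

**Upper bound.** We use a weighted version of the geometric separators of Smith and Wormald [SW98], applied recursively as in Lipton and Tarjan [LT80].

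**Lemma 14 (Cutting Euclidean patterns).** For large $n$ there is a list of at most $\sqrt n$ graphs with the following property. From every pattern in $\mathcal D_\lambda$ one can delete at most $C(1+\lambda)n/(\ln n)^{1/d}$ vertices so that all remaining components are on the list.

**Proof.** Give item $t$ the fixed weight $1+\deg t$. The total weight is at most $(1+\lambda)n$. Tile $\mathbb R^d$ by cubical cells of diameter 1.

Consider a set of items with weight $w$ and cell counts $n_c$. Items in one cell are mutually similar, so $\sum_cn_c^2\le w$. By Cauchy–Schwarz, a cube of side $u\ge1$ contains at most $C\sqrt{u^dw}$ of these items.

*One cut.* Let $\gamma:=3^{-d}/2$. Take a smallest closed axis-parallel cube carrying weight at least $\gamma w$, and let $u$ be its side. If $u<4$, delete its items. There are at most $C\sqrt w\le Cw^{1-1/d}$ of them.

If $u\ge4$, the concentric cube of side $2u$ is covered by $3^d$ cubes of side less than $u$. So it carries weight at most $w/2$. Between the two cubes there are at least $u/4$ disjoint cubical shells of thickness 1. Delete the items in the emptiest shell, which separates its inside from its outside. Their number is at most
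$$\frac4u\min\{w,\,C\sqrt{u^dw}\}\ \le\ Cw^{1-1/d},$$
as one sees by comparing $u$ with $w^{1/d}$. In both cases each remaining part has weight at most $(1-\gamma)w$.

*Recursion.* Repeat until all parts have weight at most $W$. Cutting a part of weight $w$ costs at most $Cw^{-1/d}$ deletions per unit of weight. The parts containing a given item decrease geometrically in weight. So the total cost is at most $C(1+\lambda)nW^{-1/d}$.

*Counting.* Join two cells if they contain a pair of similar points of $\mathbb R^d$. This is a translation-invariant graph of bounded degree. A remaining component occupies a connected set of at most $W$ cells, and there are at most $e^{CW}$ such sets up to translation. There are at most $2^W$ choices of cell counts. Given these, at most $C\sum_cn_c^2\le CW$ pairs of items can be adjacent. So there are at most $e^{CW}$ component types. Take $W:=\ln n/(2C)$. ∎

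**Lower bound.** We sample from a grid. A Peierls argument shows that large components survive the deletions, and Lemma 18 shows that no source can reproduce them.

**Lemma 15 (Grid samples cannot be reproduced).** There are $\lambda_d,c_d>0$ such that, for large $n$, (1) holds with $\mathcal D=\mathcal D_{\lambda_d}$, some $r\ge c_dn/(\ln n)^{1/d}$, and $\eta=e^{-c_dn}$.

**Proof.** Let $L$ be a large constant, $m:=\lfloor(n/L)^{1/d}\rfloor$ and $N:=m^d$. For large $n$ we have $L\le n/N\le2L$. Let the source be uniform on $\Lambda:=\{1:m\}^d$. Distinct sites are similar iff they are nearest neighbors.

A subset of $\mathbb Z^d$ is *$*$-connected* if it is connected by steps of sup-norm 1. Call a finite nonempty $*$-connected set *bad* if at least half of its elements are sites of $\Lambda$ that receive no item. For large $L$, Markov's inequality gives each of the following events probability at least $0.9$.

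1. The average degree is at most $\lambda_d:=20(2d+1)L$.
2. At most $N/20$ sites receive fewer than $L/2$ items. Indeed, each site does so with probability at most $4/L$.
3. $\sum_{\Gamma\text{ bad}}|\Gamma|^2\le N/(40d)$. Indeed, at most $C^k$ $*$-connected sets of size $k$ contain a given site, and each is bad with probability at most $2^ke^{-Lk/2}$.

Assume all three events. Put $M:=\ln(en)$ and $r:=\lfloor N/(160dM^{1/d})\rfloor$. Delete any $r$ items, and let $H$ be the remaining pattern. Let $E$ consist of the sites that lost an item and the sites outside $\Lambda$ adjacent to $\Lambda$. Then $|E|\le r+2dm^{d-1}\le2r$ for large $n$.

Let $W$ be a nearest-neighbor component of the still occupied sites, with $|W|<M$. Its exterior boundary $\Gamma$ consists of the outside neighbors of $W$ that are connected to infinity in $\mathbb Z^d\setminus W$. The exterior boundary of a finite connected set is $*$-connected [Tim13, Lemma 2].

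By the Loomis–Whitney inequality, in some coordinate direction at least $|W|^{1-1/d}$ lines meet $W$. Each of them also meets $\Gamma$. Therefore
$$|W|\le|\Gamma|^2\qquad\text{and}\qquad|W|\le M^{1/d}|\Gamma|.$$
Every site of $\Gamma$ is in $E$ or is an originally empty site of $\Lambda$. So $\Gamma$ is bad or $|\Gamma|\le2|\Gamma\cap E|$. A site borders at most $2d$ components. Hence the components with $|W|<M$ contain at most
$$2d\sum_{\Gamma\text{ bad}}|\Gamma|^2+4dM^{1/d}|E|\ \le\ N/10$$
sites in total.

The other components number $\kappa\le N/M$ and contain $s\le N$ sites. At least $N-N/20-r-N/10\ge4N/5$ of these sites carry at least $L/2$ items. The grid has no triangles, so distinct sites in a component with at least three sites have distinct closed neighborhoods. Lemma 18 with $\Delta=2d$ therefore gives
$$\operatorname{ind}(H)\ \le\ e\sqrt n\;e^N\,(5dL)^N\,(L/2)^{-6N/5}\ \le\ e\sqrt n\,e^{-N}$$
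for large $L$. A union bound over the deleted vertices in both graphs gives $p_r(X)\le\binom nr^2e\sqrt n\,e^{-N}$. Since $r=o(n)$, this is at most $e^{-N/2}$ for large $n$. ∎

**Theorem 16 (Euclidean near-duplicates).** For fixed $d\ge2$ and $\lambda\ge\lambda_d$,
$$r_n(\mathcal D_\lambda)=\Theta\big(n/(\ln n)^{1/d}\big).$$
The upper bound holds for every fixed $\lambda$.

**Proof.** Combine Lemma 14 with Proposition 9, and Lemma 15 with Proposition 3(ii). ∎

## 7 Conclusion

**Summary.** For exact duplicates, one linear program detects every dependence that any valid test detects with a margin of order $n^{2/3}$, and no smaller order is possible. For sparse near-duplicates, a sublinear margin is achievable exactly in fragmentable spaces. Euclidean spaces qualify, but the required sample size is exponential in $\varepsilon^{-d}$. Hilbert space does not qualify. Our tests use only the pattern, while our lower bounds allow tests that see the items. So dropping invariance improves none of these rates.

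**Outlook.** We proved computational efficiency only for exact duplicates. The test of Proposition 9 needs $\rho(x)$, and an analog of (2) for near-duplicates would be useful. Our constants are not optimized, and the threshold in Theorem 7 is conservative for small samples. We also did not determine the Euclidean rate for $d=1$ or the lower bound for small $\lambda$.

## A Technical Lemmas

Lemma 17 is a probabilistic form of the sequential counting in [PG75]. Lemma 18 applies it to graphs with many twins. We use the convention $0^0=1$ and the Stirling bounds
$$\frac{n!\,e^n}{n^n}\le e\sqrt n,\qquad\frac{b^be^{-b}}{b!}\le\frac1{\sqrt{1+b}}\quad(b\in\mathbb N_0).\tag{5}$$

**Lemma 17 (Adaptively chosen disjoint sets).** Split finitely many iid items into blocks $I_0,\dots,I_J$ of sizes $b_0,\dots,b_J\ge0$. Let $A_1,\dots,A_J\subseteq\mathcal X$ be pairwise disjoint sets, where $A_j$ depends measurably on the items in $I_0\cup\dots\cup I_{j-1}$ only. Then for every $\tau>0$,
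$$\Pr[X_t\in A_j\text{ for all }j\ge1,\ t\in I_j]\ \le\ e^\tau\prod_{j\ge1}\Big(\frac{b_j}{e\tau}\Big)^{b_j}.$$

**Proof.** Let $\pi_j:=P[A_j]$, and let $\chi_j$ be the indicator that all items of block $j$ fall in $A_j$. Given the earlier blocks, $\chi_je^{-\tau\pi_j}$ has mean $\pi_j^{b_j}e^{-\tau\pi_j}\le(b_j/(e\tau))^{b_j}$. Taking conditional expectations from the last block to the first gives
$$\mathbb E\Big[e^{-\tau\sum_j\pi_j}\prod_j\chi_j\Big]\le\prod_{j\ge1}\Big(\frac{b_j}{e\tau}\Big)^{b_j}.$$
Now use $\sum_j\pi_j\le1$. ∎

Two vertices are *twins* if they have the same closed neighborhood.

**Lemma 18 (Graphs with many twins).** Let $H$ have $n$ vertices. Suppose a union of $\kappa$ of its components consists of $s$ twin classes, of sizes $a_1,\dots,a_s$, and each class is adjacent to at most $\Delta\ge1$ others. Then
$$\operatorname{ind}(H)\ \le\ e\sqrt n\,(en)^\kappa\Big(\frac{\Delta n}s\Big)^s\prod_{v=1}^sa_v^{-3/2}.$$

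**Proof.** Let $a_0:=n-\sum_{v\ge1}a_v$. There are $n!/\prod_{v\ge0}a_v!$ ways to assign the items to the classes and to the rest. Fix one assignment, and let $Y_v$ be the first item of class $v\ge1$.

Order the classes with one root per component first and every later class adjacent to an earlier one. Let block $0$ contain the representatives of the roots. Let block $u\ge1$ contain the representatives of those neighbors of class $u$ that are not in earlier blocks. For an isomorphism to exist, they must lie in $B(Y_u)\setminus\bigcup_{u'<u}B(Y_{u'})$. This set depends only on earlier blocks. The blocks $u\ge1$ have sizes at most $\Delta$ and total size $s-\kappa$. By Lemma 17 with $\tau=s$, this requirement has probability at most
$$e^s\Big(\frac\Delta{es}\Big)^{s-\kappa}\le(en)^\kappa\Big(\frac\Delta s\Big)^s.$$

Now condition on the representatives. The other $a_v-1$ items of class $v$ must be similar to exactly the representatives of $v$ and of its neighbors. The $a_0$ remaining items must be similar to no representative. These conditions define disjoint subsets of $\mathcal X$, since different classes have different nonempty closed neighborhoods. By Lemma 17 with $\tau=n$, they hold with probability at most
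$$e^n\,n^{s-n}\Big(\frac{a_0}e\Big)^{a_0}\prod_{v\ge1}\Big(\frac{a_v-1}e\Big)^{a_v-1}.$$
Multiply the number of assignments by the two probability bounds. Then use (5), which in particular gives $((a-1)/e)^{a-1}/a!\le a^{-3/2}$. ∎

## B List of Notation

| Symbol | Explanation |
|---|---|
| $\sim$, $B(y)$ | similarity relation; set of points similar to $y$ |
| $P$, $Q$ | iid source; exchangeable distribution |
| $G(x)$, $D$ | pattern of $x$; edit distance between patterns |
| $p_r(x)$ | largest iid probability of coming within distance $r$ of $x$ |
| $\rho(x)$ | smallest expected distance from $x$ to an iid sample |
| $\mathcal D_\lambda$ | data whose pattern has average degree at most $\lambda$ |
| $r_n(\mathcal D)$ | smallest margin of a universal test on $\mathcal D$ |
| $\mathrm{cl}_r(Q)$ | best probability of coupling $Q$ within distance $r$ of an iid mixture |
| $m_k$, $F_k$ | number of values seen exactly, or at least, $k$ times |
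| $T$ | statistic (2) of the universal test for exact duplicates |
| $\operatorname{ind}(H)$ | largest iid probability of the pattern $H$ |
| $S^+$ | vertex set $S$ together with its neighbors |
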